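Claude

*Autonomous unpublished manuscript*

Article

# The Possibly Efficient Set of a General Interval Multiple Objective Linear Programming Problem: An Exact Formula of Optimal Worst-Case Degree

**Abstract**

We give a finite formula for the possibly efficient set of a multiple objective linear program whose objectives, constraint matrix and right-hand side all have independent interval coefficients. Earlier exact formulas require a fixed constraint matrix or an additional feasibility hypothesis. Our formula uses only the signs of polynomials of degree at most $\max\{1,\rho\}$. Here $\rho$ is a matroid intersection number determined by the positions of the uncertain and the zero entries of the constraint matrix. For every such pattern, and a suitable number of objectives, some problem has no description of lower degree. This determines the patterns for which linear inequalities, strict or not, always suffice. For $m$ constraints, $k$ objectives and a fixed number $n$ of variables, the formula has size $O((m+k)^n)$. For $n\ge3$, no description by polynomial signs improves this exponent in the worst case, when size is measured by the sum of the degrees.

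**Keywords:** interval multiple objective linear programming; possibly efficient set; semialgebraic set; matroid intersection

**MSC:** 90C29; 90C31; 65G40; 14P10

## 1. Introduction

In a linear model, the technological coefficients are seldom known more accurately than the prices and the resources. A description of all decisions that may turn out to be efficient should therefore allow intervals in the constraint matrix too.

Throughout, inequalities between matrices are entrywise and $[n]=\{1,\dots,n\}$. We write $e$ for a vector of ones, $e_j$ for the $j$-th unit row vector and $a_i$ for the $i$-th row of $A$. We study the interval multiple objective linear programming (IMOLP) problem

$$\text{“maximize” } Cx, \tag{1}$$
$$Ax\le b, \tag{2}$$
$$A\in IA=[\underline A,\overline A],\qquad C\in IC=[\underline C,\overline C],\qquad b\in ib=[\underline b,\overline b], \tag{3}$$

where $A$ is $m\times n$, $C$ is $k\times n$, and all entries vary independently. Sign constraints are treated as rows of (2). A choice of $(A,C,b)$ in (3) is a *scenario*. A solution $x$ of (2) is *efficient* in that scenario if no solution $x'$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. Let $L$ be the set of points that are feasible in some scenario. The *possibly efficient set* $E_p$ consists of the points that are efficient in some scenario.

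Interval objectives were studied by Bitran [2] and, later, by Hladík [7]. Tu [13] found $E_p$ when only $b$ is uncertain. For one objective and a fixed matrix $A$, Garajová and Hladík [4] obtained an exact description from complementary slackness. The starting point of this paper is the result of Tu [14, Property 2.7], which gives $E_p$ for interval $C$ and $b$ when $\underline A=\overline A$. For an interval matrix, the formula of [14] is an outer estimate, shown there to be exact under a strong feasibility hypothesis.

For one objective and an interval matrix, Rada, Hladík and Garajová [12] test a *given* point by one linear system. We use their linearization. Quantifier elimination shows that $E_p$ is semialgebraic, but does not tell which polynomials are needed. Analogous questions for linear equations with dependent interval coefficients are treated in [1,6,11].

To state our results, say that a finite family of nonzero real polynomials *describes* $E\subseteq\mathbb R^n$ if their signs ($-$, $0$ or $+$) at $x$ determine whether $x\in E$. Let $\deg E$ be the least $d\ge1$ such that some family of polynomials of degree at most $d$ describes $E$. Thus $\deg E=1$ means that $E$ is a finite union of convex polyhedra, with strict inequalities allowed.

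The *pattern* of $IA$ consists of the sets

$$U_i=\{j\mid \underline a_{ij}<\overline a_{ij}\}\ \subseteq\ V_i=\{j\mid [\underline a_{ij},\overline a_{ij}]\ne[0,0]\},\qquad i\in[m].$$

Put $V(W)=\bigcup_{i\in W}V_i$. Call $I\subseteq[m]$ *admissible* if

- **(a)** there are pairwise distinct columns $j(i)\in U_i$, $i\in I$, and
- **(b)** $|V(W)|\ge|W|+1$ for every nonempty $W\subseteq I$.

Let $\rho$ be the largest size of an admissible set, and let $\nu$ be the largest size of a set satisfying (a). Clearly $\rho\le\min\{\nu,n-1\}$. We prove the following.

1. For every problem (1)–(3), $E_p$ is given by an explicit finite formula, and $\deg E_p\le\max\{1,\rho\}$. For fixed $n$, the formula is computed in $O((m+k)^n)$ arithmetic operations and comparisons (Property 2.4).
2. For every pattern, the degree bound is attained with a suitable number of objectives. If only the sets $U_i$ are prescribed, the largest degree is $\max\{1,\min\{\nu,n-1\}\}$ for every $k\ge1$ (Property 2.6 and Corollary 2.7).
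3. For fixed $n\ge3$, the sum of the degrees in a describing family must be of order $(m+k)^n$ in the worst case (Property 2.8).
4. The patterns that guarantee $\deg E_p=1$ form three explicit classes (Corollary 2.9).

The fixed-matrix problems of [4,13,14] have $\rho=0$. The main new step is the factorization of determinants in Property 2.2.

## 2. Describing the Possibly Efficient Set of Problem (1)–(3)

### 2.1. The General Case

We use the following consequence of Isermann's theorem [8] and linear programming duality. A solution $x$ of (2) is efficient in the scenario $(A,C,b)$ if and only if there are $y$ and $\lambda$ with

$$y^TA=\lambda^TC,\qquad y\ge0,\qquad \lambda>0,\qquad y_i(a_ix-b_i)=0\quad(i\in[m]). \tag{4}$$

Since the rows vary independently, we also have Gerlach's formula [5]

$$L=\Big\{x\ \Big|\ \sum_j\min\{\underline a_{ij}x_j,\overline a_{ij}x_j\}\le\overline b_i,\ i\in[m]\Big\}. \tag{5}$$

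Hence $L$ is described by $x_1,\dots,x_n$ and at most $2^nm$ further affine functions.

The rows of $IC$ are $k$ boxes. Let $G$ be the set of all their vertices, and let $Q$ be the set of vertices of their sum $[e^T\underline C,e^T\overline C]$. A *triple* is a choice $(I,J,q)$ with

$$I\subseteq[m],\qquad J\subseteq G,\qquad |I|+|J|\le n,\qquad q\in Q.$$

For a triple we introduce unknowns $y_i$ ($i\in I$), $t_{ij}$ ($i\in I$, $j\in U_i$) and $z_g$ ($g\in J$). Put

$$\Delta_{ij}=\overline a_{ij}-\underline a_{ij},\qquad w_i=y_i\underline a_i+\sum_{j\in U_i}t_{ij}e_j .$$

For given $x$, consider the linear system

$$y_i\ge0,\qquad z_g\ge0,\qquad t_{ij}\ge0,\qquad \Delta_{ij}y_i-t_{ij}\ge0, \tag{6}$$
$$w_ix-\underline b_iy_i\ge0,\qquad \overline b_iy_i-w_ix\ge0, \tag{7}$$
$$\sum_{i\in I}w_i-\sum_{g\in J}z_gg-q=0. \tag{8}$$

The vector $w_i$ stands for $y_ia_i$, as in [12, Theorem 2].

**Property 2.1.** *A point $x$ belongs to $E_p$ if and only if $x\in L$ and (6)–(8) is solvable for some triple.*

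**Proof.** Let $x\in E_p$. Take a scenario and multipliers as in (4), scaled so that $\lambda\ge e$. The vector $e^TC$ is a convex combination of points of $Q$, and some $q\in Q$ has a weight $\tau>0$ in it. Since $Q\subseteq\operatorname{cone}G$ and $(\lambda-e)^TC\in\operatorname{cone}G$, we get

$$\tau^{-1}y^TA=\tau^{-1}\lambda^TC\in q+\operatorname{cone}G .$$

So $q$ is a nonnegative combination of the rows $a_i$ active at $x$ and the vectors $-g$, $g\in G$. By Carathéodory's theorem, at most $n$ of these vectors suffice. Call their coefficients $y_i$ and $z_g$, and put $t_{ij}=y_i(a_{ij}-\underline a_{ij})$. This solves (6)–(8).

Conversely, let $x\in L$ and let (6)–(8) hold. Put $y_i=0$ for $i\notin I$. If $y_i>0$, set $a_i=w_i/y_i$ and $b_i=a_ix$. These data lie in their intervals by (6) and (7). If $y_i=0$, choose any permitted $(a_i,b_i)$ with $a_ix\le b_i$. For $i\in I$ with $y_i=0$, (6) gives $w_i=0$. Hence $y^TA=q+\sum z_gg$.

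The vector $q$ is a sum of $k$ vertices, one from each row of $IC$. Collecting terms row by row and using the convexity of the boxes, we obtain $q+\sum z_gg=\lambda^TC$ with $\lambda\ge e$ and $C\in IC$. Thus (4) holds. □

We shall eliminate the unknowns by Cramer's rule. The resulting determinants may have degree larger than $\max\{1,\rho\}$, so we need to factor them.

A *reduced matrix* has $n$ *variable rows* and $m$ *constraint rows*. Its columns are of the following three kinds, with all unspecified entries zero.

- A column $Y_i$, at most one for each $i$. It has a constant vector $v_i$, supported in $V_i$, in the variable rows. In constraint row $i$ it has $v_ix-\beta_i$, where $\beta_i$ is a constant.
- A column $T_{ij}$, at most one for each $i$ and $j\in U_i$. It has $1$ in variable row $j$ and $x_j$ in constraint row $i$.
- A constant column that vanishes in all constraint rows.

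**Property 2.2.** *Every nonzero minor of a reduced matrix is a product of polynomials of degree at most $\max\{1,\rho\}$.*

**Proof.** Let $Z$ be a square submatrix with $\det Z\not\equiv0$. We use induction on its order. The entries are affine in $x$, so we may assume that the order is at least two.

Suppose that some $r$ columns have all their nonzero entries in $r$ rows, where $r$ is positive and less than the order. Then $\det Z$ is, up to sign, a product of two smaller minors, and induction applies. So assume that this does not happen; we say that $Z$ is *indecomposable*. In particular, every row and every column of $Z$ has at least two nonzero entries.

Define a graph $F$ on the rows of $Z$. Each column $T_{ij}$ of $Z$ gives an edge between variable row $j$ and constraint row $i$. Both rows belong to $Z$, because the column has two nonzero entries. A constraint row has at most one nonzero entry outside the $T$-columns, so it is not isolated. Let $h$ be the number of components of $F$ that contain an edge.

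Multiply each non-isolated variable row $j$ by $x_j$, multiply each constraint row by $-1$, and divide each column $T_{ij}$ by $x_j$. The $T$-columns now form an oriented incidence matrix of $F$. They are linearly independent, so $F$ is a forest.

In each of the $h$ nontrivial trees, replace one row by the sum of all rows of that tree. These sums and the isolated rows vanish in the $T$-columns. The other rows form, with the $T$-columns, a square block of determinant $\pm1$, as one sees by removing leaves. Therefore

$$\det Z=\pm\prod_j x_j^{\deg_F(j)-1}\cdot\det Z', \tag{9}$$

where $j$ runs over the non-isolated variable rows. The matrix $Z'$ consists of the $h$ sums and the isolated rows, with the $T$-columns deleted. The sums are affine in $x$ and the isolated rows are constant. Hence $\deg\det Z'\le h$.

Choose one edge $T_{i,j(i)}$ in each nontrivial tree, and let $I_0$ be the set of the $h$ indices $i$ chosen. Then $I_0$ satisfies (a). If it satisfies (b), then $h\le\rho$ and (9) is the required factorization.

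Otherwise, let $W\subseteq I_0$ be any nonempty set with $|V(W)|\le|W|$. The columns $j(i)\in V_i$ are distinct, so

$$V(W)=\{j(i)\mid i\in W\}.$$

Let $i\in W$. An edge at constraint row $i$ ends in $V(W)$, and $j(i)$ is the only element of $V(W)$ in the tree of $i$. So $T_{i,j(i)}$ is the only such edge. Since the row has a second nonzero entry, $Y_i$ is a column of $Z$.

The $2|W|$ columns $Y_i$ and $T_{i,j(i)}$, $i\in W$, have all their nonzero entries in the constraint rows $W$ and the variable rows $V(W)$. By indecomposability, these rows and columns make up all of $Z$. In particular, $W=I_0$. Thus every proper subset of $I_0$ is admissible, and $h-1\le\rho$.

Finally, the sum of all $h$ rows of $Z'$ has in column $Y_i$ the entry

$$\sum_{j\in V(W)}v_{ij}x_j-(v_ix-\beta_i)=\beta_i .$$

This sum is a constant row, so $\deg\det Z'\le h-1\le\rho$. □

Fix a triple, and let $\xi\in\mathbb R^s$ be its vector of unknowns. Writing each equation in (8) as two inequalities, we put (6)–(8) in the form

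$$H(x)\binom{\xi}{1}\ge0 .$$

**Property 2.3.** *Every nonzero minor of $H(x)$ is a product of polynomials of degree at most $\max\{1,\rho\}$.*

**Proof.** Take a square submatrix with nonzero determinant. It contains at most one copy of each equation (8). Perform the following operations in order.

1. If both rows (7) for some $i$ are present, add the first to the second. The second becomes $(\overline b_i-\underline b_i)y_i$.
2. If both rows $t_{ij}$ and $\Delta_{ij}y_i-t_{ij}$ are present, add the first to the second. The second becomes $\Delta_{ij}y_i$.
3. For each remaining row $\Delta_{ij}y_i-t_{ij}$ whose two columns are both present, add $\Delta_{ij}$ times column $t_{ij}$ to column $y_i$.

Operation 3 clears the $y_i$-entry of the row concerned. Its only other effect is to replace $\underline a_{ij}$ by $\overline a_{ij}$ in the rows coming from (7) and (8).

Set aside the rows from (8) and, for each $i$, the row from (7) that is present and was not changed by operation 1, if there is one. Every other row now has at most one nonzero entry, and that entry is constant. Expand the determinant along these other rows. Up to the signs of rows, what remains is a square submatrix of a reduced matrix, possibly empty. In it, $v_i$ is a vertex of the $i$-th row of $IA$ and $\beta_i\in\{\underline b_i,\overline b_i\}$. Property 2.2 applies. □

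For a set $B$ of $s$ rows of $H(x)$, let $D_B(x)$ be the minor on these rows and the first $s$ columns, with $D_\varnothing=1$. For a row $r\notin B$, let $D_{B,r}(x)$ be the determinant formed by the rows $B$, followed by row $r$, on all $s+1$ columns. Define

$$S(I,J,q,B)=\{x\in L\mid D_B(x)\ne0,\ \ D_B(x)D_{B,r}(x)\ge0\text{ for all }r\notin B\}.$$

**Property 2.4 (main result).** *For every problem (1)–(3),*

$$E_p=\bigcup_{(I,J,q)}\ \bigcup_B\ S(I,J,q,B). \tag{10}$$

*The affine functions describing $L$, together with the factors of the nonzero $D_B$ and $D_{B,r}$ from Property 2.3, describe $E_p$. Consequently*

$$\deg E_p\le\max\{1,\rho\}.$$

*For fixed $n$, formula (10) has $O((m+k)^n)$ terms and polynomials. It is obtained, in factored form, with $O((m+k)^n)$ arithmetic operations and comparisons.*

**Proof.** Fix $x$ and a triple. The solution set of (6)–(8) lies in the nonnegative orthant, so it is nonempty exactly when it has an extreme point. An extreme point is a solution at which some rows $B$ with $D_B(x)\ne0$ hold with equality. At the unique point where the rows $B$ hold with equality, row $r$ has the value $D_{B,r}(x)/D_B(x)$, by the Schur complement formula. So (10) follows from Property 2.1. The signs of the factors determine the signs of the minors, which gives the degree bound.

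There are at most $2^n(m+2^nk+1)^n$ triples, and the size of each $H(x)$ is bounded in terms of $n$. The proofs of Properties 2.2 and 2.3 produce the factors using only zero tests, row and column operations, and determinants. Hence the work for one triple is bounded in terms of $n$. The description (5) of $L$ is computed once. □

**Remark 2.1.** If $\underline A=\overline A$, there are no unknowns $t_{ij}$. Then (7) says that $\underline b_i\le a_ix\le\overline b_i$ whenever $y_i>0$, while (6) and (8) do not involve $x$. Only the minimal supports of $y$ matter, and we recover the formula of [14, Property 2.7].

**Remark 2.2.** Condition (a) defines a transversal matroid, and (b) defines the hypergraphic matroid of Lorea [9]. By Hall's theorem, (b) holds exactly when, for each column $j$, the sets $V_i\setminus\{j\}$, $i\in I$, have distinct representatives. So $\rho$ is computable in polynomial time by matroid intersection [3]. It can be much smaller than $\min\{\nu,n-1\}$. For example, a block diagonal matrix with $r$ fully uncertain $2\times2$ blocks has $\nu=n=2r$ and $\rho=r$.

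**Remark 2.3.** The bounds of Property 2.4 also hold when some constraints are interval equations. For such a row, (5) is imposed on both the row and its negative. A negative multiplier amounts to replacing the row by its negative, which does not change the pattern. It therefore suffices to attach a sign to each equation in $I$. This multiplies the number of triples by at most $2^n$.

### 2.2. Optimality of the Formula

The lower bounds below apply to every family that describes $E_p$. They rest on the following standard algebraic fact. Irreducibility is always over $\mathbb R$.

**Property 2.5.** *Let a family $\mathcal P$ describe $E\subseteq\mathbb R^n$, and let $f_1,\dots,f_r$ be irreducible polynomials. Let $\Omega_+$ and $\Omega_-$ be disjoint nonempty open sets. Suppose that every segment from $\Omega_+$ to $\Omega_-$ contains a boundary point of $E$ at which some $f_i$ vanishes. Then some $f_i$ divides a member of $\mathcal P$.*

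**Proof.** Let $f=f_1\cdots f_r$, and let $g$ be the product of the members of $\mathcal P$. All signs are locally constant where $g\ne0$, so $g$ vanishes on the boundary of $E$.

Choose linear coordinates $(x',x_n)$ such that some line parallel to the last axis meets both open sets. The same is then true for all $x'$ in a nonempty open set, and each of these lines contains a common zero of $f$ and $g$.

If $f$ and $g$ were coprime, Gauss's lemma and Bézout's identity in $\mathbb R(x')[x_n]$ would give a nonzero polynomial in $x'$ alone in the ideal $(f,g)$. It would vanish on a nonempty open set, which is impossible. □

**Property 2.6.** *Let $U_i\subseteq V_i\subseteq[n]$, $i\in[m]$, be any pattern with $\rho\ge2$.*

*(i) There is a problem with exactly this pattern, rational data, a fixed $b$ and a fixed $C$ with $k=n-\rho$ rows, such that $\deg E_p=\rho$.*

*(ii) If $V_i=[n]$ for all $i$, there is also a problem with this pattern and a single interval objective such that $\deg E_p=\rho$.*

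**Proof.** By Property 2.4, it suffices to achieve $\deg E_p\ge\rho$. Put $d=\rho$. Renumber the rows and columns so that $[d]$ is admissible with $j(i)=i$.

*Step 1: a forest.* We assign a parent $p(i)\in V_i\setminus\{i\}$ to each $i\in[d]$. (This is a simple case of Lovász's selection of a forest from a hypergraph [10].) While the set $W$ of unassigned indices is nonempty, (b) provides $i\in W$ and $j\in V_i\setminus W$, and we set $p(i)=j$. Each parent either lies outside $[d]$ or was assigned its own parent earlier. So the edges $\{i,p(i)\}$ form a forest with roots outside $[d]$.

For (i), let $P=[n]\setminus[d]$. For (ii), take instead $p(i)=n$ for all $i$, and $P=\{n\}$. In both cases write $P=\{s_1,\dots,s_k\}$ and $N=[d]\cup P$. Define row vectors in $\mathbb R^N$ by

$$c_l=e_{s_l}-e_{s_k}\quad(l<k),\qquad c_k=\sum_{i\le d}(e_i-e_{p(i)})-\sum_{l<k}c_l .$$

For $\alpha\in\mathbb R^d$, let $M(\alpha)$ be the square matrix with rows $\alpha_ie_i-e_{p(i)}$, $i\in[d]$, and $-c_1,\dots,-c_k$. Put $\varphi(\alpha)=\det M(\alpha)$.

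All rows of $M(e)$ except the last are the incidence vectors of a spanning tree on $N$. All row sums and column sums of $M(e)$ are zero. Hence $\operatorname{adj}M(e)=\gamma ee^T$ with $\gamma\ne0$, and

$$\varphi(e)=0,\qquad \frac{\partial\varphi}{\partial\alpha_i}(e)=\gamma\quad(i\in[d]). \tag{11}$$

The polynomial $\varphi$ is irreducible. Indeed, it is affine in each variable, so in a product of two nonconstant factors the factors would have no common variable. One factor would vanish at $e$. The derivative of $\varphi$ in a variable of the other factor would then vanish at $e$, contrary to (11).

*Step 2: an irreducible polynomial of degree $d$.* Put

$$\ell_i(x)=i+x_{p(i)},\qquad \alpha_i(x)=\frac{\ell_i(x)}{x_i},\qquad f(x)=x_1\cdots x_d\,\varphi(\alpha(x)).$$

Then $f$ is a polynomial of degree at most $d$.

We need an observation. Attach to each edge of a forest a rational function of the variables at its two ends. One variable of the forest may be frozen to a constant. If each function really depends on each of its unfrozen variables, then the functions are algebraically independent. To see this, root the trees, taking the frozen variable as a root, and list the edges away from the roots. Each function then depends on a variable absent from all earlier ones.

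The homogeneous part of $f$ of degree $d$ is

$$x_1\cdots x_d\,\varphi(x_{p(1)}/x_1,\dots,x_{p(d)}/x_d).$$

It is nonzero by the observation, so $\deg f=d$.

Next, fix $i\in[d]$ and write $\varphi=\alpha_i\varphi'+\varphi''$, with $\varphi'$ and $\varphi''$ free of $\alpha_i$. Both are nonzero by (11). We have

$$f=\Big(\prod_{h\in[d]\setminus\{i\}}x_h\Big)\big(\ell_i\,\varphi'(\alpha(x))+x_i\,\varphi''(\alpha(x))\big).$$

Freeze either $x_i=0$ or $x_{p(i)}=-i$. The numbers $1,\dots,d$ are nonzero and distinct, so no numerator or denominator of $\alpha_h(x)$, $h\ne i$, becomes identically zero. By the observation, these $d-1$ functions remain algebraically independent. Exactly one of the two terms in the last bracket therefore vanishes identically. Thus neither $x_i$ nor $\ell_i$ divides $f$.

Let $\Lambda$ be the localization of $\mathbb R[x]$ obtained by inverting $x_i$ and $\ell_i$ for all $i\in[d]$. By the preceding paragraph, every irreducible factor of $f$ is a prime element of $\Lambda$.

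The recursion $x_i=(i+x_{p(i)})/\alpha_i$ expresses each $x_i$ as a polynomial in $\alpha_1^{-1},\dots,\alpha_d^{-1},x_{d+1},\dots,x_n$. Hence $\alpha_1,\dots,\alpha_d,x_{d+1},\dots,x_n$ are algebraically independent, and $\Lambda$ is also a localization of the polynomial ring that they generate. So $\varphi(\alpha)$ is a prime or a unit in $\Lambda$. It differs from $f$ by a unit, and therefore $f$ is irreducible.

Define $x^0>0$ by $x^0_j=1$ for $j>d$ and $x_i^0=i+x^0_{p(i)}$ for $i\le d$. Then $\alpha(x^0)=e$. By the recursion, the values of $\alpha(x)$ on any neighbourhood of $x^0$ fill a neighbourhood of $e$. By (11), $f$ takes both signs in every neighbourhood of $x^0$.

*Step 3: the problem.* Let $\varepsilon>0$ be small and rational. Put $b_i=i$ for all $i\in[m]$, and let $a_{ii}\in[\frac12,2]$ for $i\in[d]$. For every other position, let $a^0_{ij}=-1$ if $i\le d$ and $j=p(i)$, and let $a^0_{ij}=0$ otherwise. In these positions take

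$$a_{ij}\in\begin{cases}[a^0_{ij}+\varepsilon,\ a^0_{ij}+2\varepsilon],& j\in U_i,\\ \{a^0_{ij}+\varepsilon\},& j\in V_i\setminus U_i,\\ \{0\},& j\notin V_i.\end{cases}$$

This matrix has the prescribed pattern. The rows of $C$ equal $c_1,\dots,c_k$ on $N$, and their entries outside $N$ range over $[-1,1]$. In case (i) we have $N=[n]$, so $C$ is fixed.

Let $\theta$ collect the entries $a_{ij}$ with $i\le d$ and $j\ne i$. It ranges over a box $\Theta_\varepsilon$, which tends to the point $\theta^0=(a^0_{ij})$ as $\varepsilon\to0$. Row $i\le d$ is active at $x>0$ exactly when $a_{ii}$ equals

$$\alpha_i(x,\theta)=\Big(i-\sum_{j\ne i}\theta_{ij}x_j\Big)\Big/x_i .$$

Let $M(x,\theta)$ consist of these $d$ active rows, restricted to $N$, and of $-c_1,\dots,-c_k$. Put

$$f_\theta(x)=x_1\cdots x_d\det M(x,\theta).$$

This polynomial has degree at most $d$ in $x$ and is affine in each entry of $\theta$. Also $f_{\theta^0}=f$.

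By continuity, there is an open ball $\Omega$ around $x^0$, inside the positive orthant, such that the following hold for all sufficiently small $\varepsilon$, all $x\in\Omega$ and all $\theta\in\Theta_\varepsilon$:

- the numbers $\alpha_i(x,\theta)$ and the entries of $\gamma^{-1}\operatorname{adj}M(x,\theta)$ lie in $[\frac12,2]$;
- the constraints $i>d$ hold strictly at $x$ in every scenario.

We also require $8d\varepsilon\le1$. We claim that

$$E_p\cap\Omega=\{x\in\Omega\mid f_\theta(x)=0\text{ for some }\theta\in\Theta_\varepsilon\}. \tag{12}$$

Let $x\in E_p\cap\Omega$, with a scenario and multipliers as in (4). Then $y_i=0$ for $i>d$, and $a_{ii}=\alpha_i(x,\theta)$ whenever $y_i>0$. So $(y_1,\dots,y_d,\lambda^T)$ is a nonzero left null vector of $M(x,\theta)$, and $f_\theta(x)=0$.

Conversely, let $f_\theta(x)=0$. A row $(y_1,\dots,y_d,\lambda^T)$ of $\gamma^{-1}\operatorname{adj}M(x,\theta)$ is a left null vector with entries in $[\frac12,2]$. Take a scenario with these entries $\theta$ and with $a_{ii}=\alpha_i(x,\theta)$, and put $y_i=0$ for $i>d$. Then $x$ is feasible, and $y^TA=\lambda^TC$ holds on $N$. For $j\notin N$ we have $|(y^TA)_j|\le4d\varepsilon\le\lambda_1$, so column $j$ of $C$ can be chosen to give equality there too. Thus (4) holds, and (12) is proved.

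*Step 4: the boundary.* The irreducible polynomials of degree exactly $d$ form an open set among the polynomials of degree at most $d$. Indeed, the complement is the union, over $1\le r<d$, of the sets of products of two polynomials of degrees at most $r$ and $d-r$. Each of these sets is closed, as one sees by normalizing the factors and using compactness.

Choose $x^+,x^-\in\Omega$ with $f(x^+)>0>f(x^-)$. Choose small balls $\Omega_\pm\subseteq\Omega$ around them. For small $\varepsilon$, every $f_\theta$ with $\theta\in\Theta_\varepsilon$ is irreducible of degree $d$, positive on $\Omega_+$ and negative on $\Omega_-$.

The function $\mu(x)=\min_{\theta\in\Theta_\varepsilon}f_\theta(x)$ is continuous. The minimum is attained at a vertex of $\Theta_\varepsilon$, because $f_\theta$ is affine in each entry of $\theta$. On a segment from $\Omega_+$ to $\Omega_-$, take the first zero of $\mu$. By (12), it belongs to $E_p$ and the earlier points do not. So it is a boundary point of $E_p$ at which $f_\theta$ vanishes for some vertex $\theta$.

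By Property 2.5, every family describing $E_p$ contains a multiple of some $f_\theta$. Hence $\deg E_p\ge d$. □

**Corollary 2.7.** *The largest value of $\deg E_p$ over all problems with a given pattern, with any number of objectives, is $\max\{1,\rho\}$. If $k\ge1$ and the sets $U_i\subseteq[n]$ are given, and the zero entries are not prescribed, the largest value is $\max\{1,\min\{\nu,n-1\}\}$.*

**Proof.** The upper bounds follow from Property 2.4, and the value $1$ needs no lower bound. The first statement now follows from Property 2.6(i). For the second, take $V_i=[n]$, so that $\rho=\min\{\nu,n-1\}$, and apply Property 2.6(ii). Repeating the interval objective $k$ times leaves the set $\{\lambda^TC\mid\lambda>0,\ C\in IC\}$ unchanged. By (4), it leaves $E_p$ unchanged. □

We turn to the size of a description.

**Property 2.8.** *Let $n\ge3$, $m\ge n-1$ and $k\ge2$. There is a problem (1)–(3), with rational data and fixed $C$ and $b$, with the following property. For every family describing $E_p$, the product of its members has at least*

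$$k\left\lfloor \frac m{n-1}\right\rfloor^{n-1}$$

*pairwise non-proportional irreducible factors of degree $n-1$.*

**Proof.** Put $d=n-1\ge2$. Choose distinct rational points $u^1,\dots,u^k\in(1,2)^d$, each with coordinate product $2$. Such points exist near $(2^{1/d},\dots,2^{1/d})$. For $i\in[m]$, let $j(i)\in[d]$ be congruent to $i$ modulo $d$. The objectives and constraints are

$$c_lx=\sum_{j\le d}\frac{x_j}{u^l_j}-d\,x_n\quad(l\in[k]),$$
$$\alpha_ix_{j(i)}-x_n\le2^i,\qquad \alpha_i\in[0,1]\quad(i\in[m]).$$

Fix $l\in[k]$ and rows $i_1,\dots,i_d$ with $j(i_j)=j$. There are at least $k\lfloor m/d\rfloor^d$ such choices. Put

$$\beta_j=2^{i_j},\qquad u_j(x)=\frac{x_j}{\beta_j+x_n},\qquad \psi_h(x)=\sum_{j\le d}\frac{u_j(x)}{u^h_j}-d\quad(h\in[k]).$$

At $x^*=(\beta_1u^l_1,\dots,\beta_du^l_d,0)$ we have $\psi_l=0$. For $h\ne l$ we have $\psi_h(x^*)>0$, by the inequality of arithmetic and geometric means. Choose an open ball $\Omega$ around $x^*$ on which

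$$\psi_h>0\ \ (h\ne l),\qquad |x_n|<1,\qquad u_j(x)>1,\qquad x_j-x_n<4\beta_j\ \ (j\le d).$$

In particular, $x_j>0$ on $\Omega$ for $j\le d$.

Let $x\in\Omega$ with $\psi_l(x)<0$. Since $k\ge2$, there is $\lambda>0$ with $\sum_h\lambda_h\psi_h(x)=0$. Set

$$\alpha_{i_j}=\frac1{u_j(x)},\qquad y_{i_j}=u_j(x)\sum_h\frac{\lambda_h}{u^h_j},$$

and set $\alpha_i=y_i=0$ for all other rows. Then $x$ is feasible and the rows $i_j$ are active. The equation $y^TA=\lambda^TC$ holds in the first $d$ columns by construction. It holds in the last column because

$$\sum_jy_{i_j}=\sum_h\lambda_h(\psi_h(x)+d)=d\sum_h\lambda_h .$$

So $x\in E_p$.

Now let $x\in\Omega$ with $\psi_l(x)>0$, and take any scenario in which $x$ is feasible. A row $i>i_j$ with $j(i)=j$ is inactive, since $2^i\ge4\beta_j>x_j-x_n$. So every active row with $j(i)=j$ has

$$\alpha_i=\frac{2^i+x_n}{x_j}\le\frac1{u_j(x)} .$$

Hence $(u_1(x),\dots,u_d(x),1)^T$ is a feasible direction at $x$. Along it, objective $h$ increases at the rate $\psi_h(x)>0$. So $x\notin E_p$.

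Since $\partial\psi_l/\partial x_1>0$ on $\Omega$, the function $\psi_l$ takes both signs there, and all its zeros in $\Omega$ are boundary points of $E_p$. They are the zeros in $\Omega$ of

$$f(x)=\sum_{j\le d}\frac{x_j}{u^l_j}\prod_{r\ne j}(\beta_r+x_n)-d\prod_{r\le d}(\beta_r+x_n).$$

This polynomial has degree $d$, and it has degree one in $(x_1,\dots,x_d)$. In a nontrivial factorization, one factor would depend on $x_n$ only and would divide all the products $\prod_{r\ne j}(\beta_r+x_n)$. These products have no common root, since the $\beta_r$ are distinct. So $f$ is irreducible. By Property 2.5, it divides a member of every family describing $E_p$.

Finally, suppose that two choices give proportional polynomials $f$. Setting $x_1=\dots=x_d=0$ shows that they use the same rows and that the proportionality factor is $1$. The coefficients of $x_1,\dots,x_d$ then show that they use the same $l$. □

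**Remark 2.4.** Take $k=m$ and fix $n\ge3$. For the problem of Property 2.8, the degrees in any describing family sum to $\Omega((m+k)^n)$, and some member has degree at least $n-1$. Formula (10) meets both bounds at once.

### 2.3. The Polyhedral Case

Let

$$I^*=\{i\mid U_i\ne\varnothing,\ |V_i|\ge2\}$$

be the set of uncertain rows that involve more than one variable.

**Corollary 2.9.** *Fix a pattern. The set $E_p$ is a finite union of convex polyhedra, with strict inequalities allowed, for all problems with this pattern if and only if at least one of the following holds:*

1. *$I^*$ has at most one element;*
2. *all uncertain entries of the rows in $I^*$ lie in one column;*
3. *the rows in $I^*$ together involve at most two variables.*

**Proof.** By Corollary 2.7, we must characterize $\rho\le1$. Admissible sets lie in $I^*$, and their subsets are admissible. So $\rho\le1$ means that no pair in $I^*$ is admissible.

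A pair $\{i,h\}\subseteq I^*$ fails (a) exactly when $U_i=U_h$ is a singleton. It fails (b) exactly when $V_i=V_h$ has two elements. Each of the conditions 1–3 is therefore sufficient.

Conversely, let $|I^*|\ge2$ and suppose that every pair fails (a) or (b). With equality added, the two kinds of failure are equivalence relations on $I^*$. If the first has a single class, condition 2 holds. Otherwise take $i,h$ that are not related by the first. They are related by the second. Any further row is unrelated by the first relation to at least one of $i,h$, so it lies in their class of the second relation. Thus condition 3 holds. □

Conditions 1–3 place no restriction on $IC$, on $ib$, or on uncertain bounds $a_{ij}x_j\le b_i$ on single variables. Condition 3 covers every problem with two variables.

**Remark 2.5.** Strict inequalities cannot be avoided. Maximize $x_1$ subject to

$$\alpha x_1+x_2\le1,\qquad -x_2\le\beta,\qquad \alpha\in[0,1],\quad\beta\in[-1,0].$$

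By (4), a point is optimal exactly when $\alpha>0$ and both constraints are active. So

$$E_p=\{x\mid0\le x_2<1,\ x_1\ge1-x_2\}\cup\{(0,1)\},$$

which is not closed. The outer estimate of [14, Property 2.6] contains the whole line $x_2=1$.

**Remark 2.6.** A small problem outside the three classes is to maximize $x_1+x_2-3x_3$ subject to

$$\alpha_1x_1-x_3\le1,\qquad\alpha_2x_2-x_3\le2,\qquad\alpha_1,\alpha_2\in[\tfrac12,1].$$

Here $\rho=2$. Condition (4) requires both constraints to be active and $1/\alpha_1+1/\alpha_2=3$. Hence

$$E_p=\{((1+t)u,\ (2+t)(3-u),\ t)\mid 1\le u\le2,\ t\in\mathbb R\}.$$

This is a two-dimensional part of the irreducible quadric $x_1(2+x_3)+x_2(1+x_3)=3(1+x_3)(2+x_3)$.

## 3. Conclusions

Formula (10) gives all possibly efficient solutions of problem (1)–(3), with no assumption on the intervals. For each pattern of the constraint matrix, its degree bound $\max\{1,\rho\}$ is the least possible when the number of objectives is unrestricted. The fixed-matrix case has $\rho=0$, and linear descriptions are guaranteed exactly when $\rho\le1$. For fixed $n\ge3$, the size of the formula has the optimal worst-case order in $m+k$.

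Two questions remain. The first is to find the largest degree when both the zero entries and a number $k<n-\rho$ of objectives are prescribed. The upper bound still holds there, but we have not shown that it is attained. The second concerns large $n$. The constants in Property 2.4 grow at least exponentially with $n$, so it would be useful to generate only the nonempty terms of (10).
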